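# Learning mutually recursive procedural systems: a short proof by subtree exchange

Claude

*Autonomous unpublished manuscript*

**Abstract** Frohme and Steffen showed that a system of procedural automata (SPA) with $n$ states can be learned in canonical form with at most $n+1$ equivalence queries. Their algorithm runs one regular learner per procedure and adds $\mathcal O(n\log m)$ membership queries to the cost of these learners, where $m$ bounds the length of counterexamples. This paper gives a short, self-contained proof of the result under the same assumptions on the regular learners. The exchange of subtrees that answers local membership queries turns out to justify the analysis of counterexamples as well. This removes the monotonicity theorem of the original proof together with its four supporting lemmas. The argument covers the original algorithm and shows that its conformance check can be dropped.

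**Keywords** Active automata learning · Procedural systems · Context-free languages · Counterexample analysis

## 1 Introduction

Testing and verification often call for a model of a program that can only be observed from outside. Active automata learning builds such a model from queries. For recursive programs with observable calls and returns, a natural model is a *system of procedural automata* (SPA): one deterministic finite automaton (DFA) per procedure, whose transitions may invoke procedures.

Frohme and Steffen [6] proved that SPAs can be learned at essentially the cost of learning their procedures separately (Theorems 4 and 5 there). Let procedure $c$ have $n_c$ states, let $n=\sum_c n_c$, and let $m\ge 2$ bound the length of counterexamples. Suppose that the regular learner for $c$ supports a growing alphabet and finds a minimal DFA with at most $n_c$ equivalence queries and $\mathcal O(C_c+n_c\log m)$ membership queries. Then a canonical SPA is obtained with

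$$n+1 \text{ equivalence queries and } \mathcal O\Big(\sum_c C_c+n\log m\Big)\text{ membership queries}$$

at most. The main difficulty is to extract from a long counterexample one procedure whose hypothesis is wrong. The proof in [6] does this through a transformation of prefixes with pending calls, and shows that acceptance is monotone under that transformation.

The proof given here rests on a single observation. Take an accepted word and exchange one invocation of $c$ for another whose nested calls are known to be correct. The new word is accepted exactly if the DFA of $c$ accepts the top-level actions of the new invocation. We use this three times:

- in a stored word, where it answers local membership queries, as in [6];
- in a word found by bisection, where it identifies a wrong procedure;
- in the final hypothesis and the target together, where it proves canonicity.

### Outline

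Section 2 discusses earlier work and fixes notation, and Sect. 3 recalls SPAs. Section 4 proves the exchange lemma, which Sect. 5 applies to counterexamples. Section 6 states the algorithm and Sect. 7 proves the main results. Section 8 compares the two proofs and Sect. 9 concludes. The appendix contains the translation of the operational semantics into trees and a concrete regular learner.

## 2 Related work and preliminaries

We use Angluin's minimally adequate teacher (MAT) [1]. For a target language $L$, a *membership query* asks whether a word is in $L$. An *equivalence query* proposes a hypothesis $H$ and is answered by a confirmation or by a counterexample. The counterexample is *positive* if it lies in $L\setminus L(H)$ and *negative* if it lies in $L(H)\setminus L$.

The closest work is [6]. The model, the design of the algorithm and the words tested during bisection all come from that paper. Lemmas 1 and 2 below are tree forms of its Theorem 1 and Corollary 1, and are proved here from the definitions. Related accounts are the workshop paper [5] and the dissertation [4]; our detailed comparison is with the journal version only. Dubrulle et al. [3] recently generalized SPAs to visibly recursive automata. They give a recursive description of the semantics similar to Lemma 1 and leave learning as a future goal.

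The tools are classical. Derivation trees of a grammar are characterized by local conditions [10], and closure under subtree exchange is familiar from document type definitions [8]. Bisecting a counterexample is due to Rivest and Schapire [9]. Isberner and Steffen [7] make explicit that it only requires a 0/1 sequence with different ends. Replacing the subtrees of a counterexample bottom-up by stored representatives appears in the tree learner of Drewes and Högberg [2], which builds on Shapiro's contradiction backtracing. Our contribution is the short derivation of the results of [6] from these ideas.

Fix a finite alphabet $\Sigma=\Sigma_{call}\uplus\Sigma_{int}\uplus\{r\}$ of call symbols, internal symbols and one return symbol. Let $A=\Sigma_{call}\cup\Sigma_{int}$ and $k=|A|$.

**Definition 1 (Trees)** An internal symbol $a$ is a *tree* with *root* $a$. If $c\in\Sigma_{call}$ and $s_1,\dots,s_h$ are trees, $h\ge0$, then the word $c\,s_1\cdots s_h\,r$ is a tree with root $c$. It is called a *$c$-invocation*, and its *local word* is $\mathrm{root}(s_1)\cdots\mathrm{root}(s_h)\in A^*$. A word is *well-matched* if it is a concatenation of trees.

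These decompositions are unique by bracket matching. The invocations *in* a tree are the factors that run from a call symbol to its matching return, counted by position.

## 3 Systems of procedural automata

**Definition 2 (SPA [6])** An SPA $S$ consists of an initial procedure $c_0\in\Sigma_{call}$ and, for each $c\in\Sigma_{call}$, a DFA over $A$ whose language we denote by $L_c(S)$. A configuration is a pair of a word and a stack of words. With $\bullet$ denoting a push and $\bot$ the empty stack, the steps are

$$
\begin{aligned}
(c\,v,\ \sigma)&\xrightarrow{c}(w\,r,\ v\bullet\sigma) &&\text{for } c\in\Sigma_{call},\ w\in L_c(S),\\
(a\,v,\ \sigma)&\xrightarrow{a}(v,\ \sigma) &&\text{for } a\in\Sigma_{int},\\
(r,\ v\bullet\sigma)&\xrightarrow{r}(v,\ \sigma).
\end{aligned}
$$

The language $L(S)$ consists of the well-matched words emitted by runs from $(c_0,\bot)$ to $(\varepsilon,\bot)$.

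The instrumented context-free languages of [6] are the languages of SPAs. A DFA over a subalphabet $B\subseteq A$ is understood to reject all words outside $B^*$.

For example, let $F$ be initial, $L_F(S)=\{aFa,\,G\}$ and $L_G(S)=\{b\}$. Then $S$ accepts $F\,a\,F\,G\,b\,r\,r\,a\,r$. From the outside in, the three invocations have the local words $aFa$, $G$ and $b$.

## 4 Essentials of subtree exchange

### 4.1 Localization

Call a tree *$S$-valid* if, for every $c$, each $c$-invocation in it has its local word in $L_c(S)$.

**Lemma 1 (Localization)** *$L(S)$ is the set of $S$-valid trees with root $c_0$.*

*Proof* A call step chooses a word of $L_c(S)$, and the matching return is possible exactly when that word has been consumed. The appendix gives the full induction. □

From here on we need neither configurations nor stacks.

### 4.2 The exchange lemma

The learner works with an *active alphabet* $B$, where $\Sigma_{int}\subseteq B\subseteq A$. For each active call symbol $c$ it keeps one $c$-invocation $\tau_c$, the *sample* of $c$. Put $\tau_a=a$ for internal symbols. For $w=b_1\cdots b_h\in B^*$, let

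$$c[w]=c\ \tau_{b_1}\cdots\tau_{b_h}\ r .$$

This is a $c$-invocation with local word $w$.

**Lemma 2 (Exchange)** *Let $T$ be an SPA for which all samples are valid, let $c$ be an active call symbol, and let $x\,\tau_c\,y\in L(T)$. Then for all $w\in B^*$,*

$$x\ c[w]\ y\in L(T)\iff w\in L_c(T).$$

*Proof* We replace a subtree by a tree with the same root. This preserves the root of the whole tree and the local word of every invocation that starts in $x$. Every invocation properly inside $c[w]$ lies in a sample, and the samples are valid. So the only condition of Lemma 1 left to check is the one for $c[w]$ itself, which is $w\in L_c(T)$. □

## 5 Counterexample analysis without monotonicity

Lemma 2 holds for every accepted word $x\,\tau_c\,y$, including one that the learner first meets during a search.

**Lemma 3 (Search)** *Let $T$ be an SPA for which all samples are valid. Let $t\notin L(T)$ be a tree whose root is the initial procedure of $T$ and whose call symbols are all active. With at most $\log_2|t|$ membership tests for $L(T)$, one can find an invocation in $t$ whose root $c$ and local word $w$ satisfy $w\notin L_c(T)$.*

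*Proof* Number the invocations in $t$ from $1$ to $N$ in the order of their return symbols, so that inner invocations precede those that enclose them. Let $t_0=t$, and obtain $t_j$ from $t_{j-1}$ by overwriting invocation $j$ with the sample of its root.

We have $t_0\notin L(T)$. The word $t_N$ is the sample of the initial procedure, so $t_N\in L(T)$ by Lemma 1. Halve the interval $[0,N]$ repeatedly, keeping a rejected word at its left end and an accepted word at its right end. After at most $\lceil\log_2N\rceil\le\log_2|t|$ tests, this gives an index $j$ with

$$t_{j-1}\notin L(T)\quad\text{and}\quad t_j\in L(T).$$

Let $c$ and $w$ be the root and the local word of invocation $j$ in $t$. Just before step $j$, each of its children is a sample or an internal symbol. Hence $t_{j-1}=x\,c[w]\,y$ and $t_j=x\,\tau_c\,y$ for some $x,y$. Lemma 2 gives $w\notin L_c(T)$. □

In the example of Sect. 3, take $\tau_G=Gbr$, $\tau_F=FGbrr$ and the rejected tree $t=Fa\,FGbrbr\,ar$. Then $t_1=t$ is rejected and $t_2=Fa\,FGbrr\,ar$ is accepted. The search therefore reports $Gb\notin L_F(S)$.

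## 6 The algorithm

Let $L=L(S)$ be the target, where $S$ is any SPA for it. Let $n_c$ be the number of states of its DFA for $c$, and let $n=\sum_c n_c$.

### 6.1 Local learners

Each procedure $c$ has a regular learner for $L_c(S)$. Once started, it asks membership queries in $B^*$ and maintains a DFA $H^c$ over $B$. It can be given a larger alphabet $B$, or a word of $B^*$ that $H^c$ misclassifies, called a *local counterexample*. We assume the following over the whole run:

- **(L1)** It can be given at most $n_c-1$ local counterexamples.
- **(L2)** If $H^c$ accepts exactly $L_c(S)\cap B^*$, then $H^c$ is minimal.
- **(L3)** If its local counterexamples have length at most $m$, it asks $\mathcal O(C_c+n_c\log m)$ membership queries.

These properties are also assumed in [6, Sects. 6.2 and 7]. Lemma 4 in the appendix verifies them for a concrete learner with $C_c=kn_c^2$.

Until its learner is started, $H^c$ accepts nothing. To *refine* $H^c$ with a misclassified word $w$ means to start the learner if necessary, and then to give it $w$ if $w$ is still misclassified. By (L1), $H^c$ can be refined at most $n_c$ times.

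### 6.2 Refinement

The hypothesis $H$ consists of the automata $H^c$. At the outset $L(H)=\emptyset$, whichever procedure is taken as initial. A membership query $w$ of the learner for $c$ is answered by asking the teacher about $x_c\,c[w]\,y_c$, with $x_c,y_c$ from line 6.

**Algorithm 1** Learning an SPA

```
 1  B ← Σ_int
 2  while the equivalence query for H returns a counterexample t do
 3      if t is positive then
 4          make root(t) the initial procedure of H
 5          for each call symbol c ∉ B that occurs in t do
 6              store a factorization t = x_c τ_c y_c with τ_c a c-invocation
 7              add c to B
 8          if B has grown, pass it to the started learners
 9      while t is a counterexample for H do
10          if t is positive then
11              find in t a c-invocation with local word w ∉ L_c(H)
12          else
13              find in t a c-invocation with local word w ∉ L_c(S), by Lemma 3
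14          refine H^c with w
15  return H
```

Line 11 only inspects the hypothesis and needs no queries.

## 7 Correctness and complexity

**Theorem 1 (Correctness and termination)** *Let $S$ be an SPA with $n$ states. Given a MAT for $L=L(S)$ and local learners satisfying (L1) and (L2), Algorithm 1 returns an SPA $H$ for $L$ after at most $n+1$ equivalence queries. The result is canonical: the active call symbols are those that occur in $L$, and for each of them $H^c$ is the minimal DFA over $B$ for $L_c(S)\cap B^*$.*

If every procedure occurs in $L$, then $B=A$, and $H$ is $S$ with each DFA minimized. A procedure that occurs in no word of $L$ is invisible to the teacher and keeps the empty language.

*Proof* *Invariance.* Every stored word $x_c\tau_cy_c$ lies in $L$. So all samples are $S$-valid by Lemma 1, and all local queries are answered correctly by Lemma 2. The first counterexample is positive, so from then on $H$ has the initial procedure $c_0$. Inactive procedures accept nothing, so the words of $L(H)$ contain only active call symbols.

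*Progress.* Consider a pass through lines 10–14. If $t$ is positive, it is $S$-valid but not $H$-valid, so line 11 finds $w\in L_c(S)\setminus L_c(H)$. If $t$ is negative, it is $H$-valid and Lemma 3 applies with $T=S$, so line 13 finds $w\in L_c(H)\setminus L_c(S)$. In both cases $c$ is active and $w\in B^*$. Thus every pass performs a refinement.

Moreover, every counterexample causes at least one pass. If it has no new call symbol, lines 3–8 leave $H$ unchanged. If it has a new call symbol $c$, it is positive, and $H$ still rejects it in line 9 because the learner for $c$ has not been started.

*Termination.* There are at most $\sum_c n_c=n$ refinements. Hence there are at most $n$ passes, at most $n$ counterexamples and at most $n+1$ equivalence queries. The last query confirms $L(H)=L$.

*Canonicity.* Every active call symbol occurs in $L$, and every call symbol occurring in $L=L(H)$ is active. The stored words lie in both $L(H)$ and $L(S)$, so the samples are valid for both systems. Applying Lemma 2 to each gives, for active $c$ and $w\in B^*$,

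$$w\in L_c(H)\iff x_c\,c[w]\,y_c\in L\iff w\in L_c(S).$$

By (L2), $H^c$ is minimal. □

**Theorem 2 (Query complexity)** *In the setting of Theorem 1, let all counterexamples have length at most $m$. Algorithm 1 asks at most $n\log_2m$ membership queries beyond those of the local learners. Under (L3), the total is $\mathcal O(\sum_cC_c+n\log m)$.*

*Proof* Each local query costs one query to the teacher. All other membership queries arise in line 13, which is executed at most $n$ times at a cost of at most $\log_2m$ each. Local counterexamples are local words of invocations in global counterexamples, so their length is at most $m$. Summing (L3) over all procedures gives the total. □

**Corollary 1 (The original algorithm)** *Theorems 1 and 2 also hold for the learner of [6, Algorithms 1 and 2].*

*Proof* That learner differs from Algorithm 1 only within a pass. It first enforces *ts-conformance*: as long as some sample contains a $c$-invocation with local word $w\notin L_c(H)$, it refines $H^c$ with $w$. It then bisects for both kinds of counterexample, with $T=H$ for positive and $T=S$ for negative ones.

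Its $j$-th test word arises from $t$ by replacing each maximal invocation completed by the $j$-th return with its sample. This is the word $t_j$ of Lemma 3. Its bisection may also test $t_N$, and takes at most $\lfloor\log_2N\rfloor+1\le\log_2|t|$ tests.

The samples are $S$-valid factors of earlier counterexamples. So the conformance step performs genuine refinements, with words of $B^*$ of length at most $m$. If it performs one, the pass has made progress, and the word found afterwards is either a further local counterexample or is ignored. If it performs none, then $t$ is still a counterexample and the samples are valid for both $H$ and $S$. By Lemma 3, the bisection then supplies what line 11 or line 13 asks for. Every pass therefore contains at least one refinement and only one bisection, and the two proofs above apply. □

## 8 A comparison to the original proof

Table 1 shows which parts of [6] each step replaces.

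**Table 1** The ingredients of the two proofs

| Task | Proof in [6] | Present proof |
|---|---|---|
| Localization | Lemmas 2 and 3, Theorem 1 | Lemma 1: one induction |
| Local queries | Corollary 1: a further induction on the operational semantics | Lemma 2: one subtree exchange |
| Counterexample analysis | Definitions 13 and 14, Lemmas 1 and 4–7, Theorems 2 and 3 | Lemma 3: one use of Lemma 2 |
| Query bounds | Counting refinements | The same count |

The main saving is in the third row. The original argument decomposes prefixes at their unmatched calls. It proves that the alpha-gamma transformation respects concatenation, is idempotent and preserves runs, and then derives monotonicity by a case distinction between consecutive returns. Lemma 3 needs none of these facts. Bisection finds two neighbouring words with different answers whether or not the sequence is monotone, and these two words already have the form required by Lemma 2.

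The conformance check disappears for a related reason. It serves to make bisection work on the hypothesis. Since the hypothesis can be inspected directly, the search only needs samples that are valid in the target, and this holds by construction.

## 9 Conclusion

Once the words of an SPA are read as trees, one exchange lemma gives correct local queries, logarithmic counterexample analysis and canonicity. The bounds of Frohme and Steffen then follow by counting refinements, both for their algorithm and for the version without a conformance check.

The exchange lemma relies on each call symbol naming exactly one procedure. Visibly recursive automata [3] give up this property, so an extension to them would also have to learn which invocations may be exchanged.

## Appendix: Proofs

*Proof of Lemma 1* Let $z=s_1\cdots s_h$ be a concatenation of trees. We show by induction on $|z|$ that $(u,\sigma)\xrightarrow{z}{}^*(u',\sigma')$ holds if and only if

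$$\text{all } s_i \text{ are } S\text{-valid},\qquad u=\mathrm{root}(s_1)\cdots\mathrm{root}(s_h)\,u',\qquad \sigma'=\sigma .$$

If $z$ is empty or an internal symbol, this is immediate from Definition 2. If $h\ge2$, split the run after $s_1$ and apply the induction hypothesis to both parts.

It remains to treat an invocation $z=c\,z'\,r$, with local word $w$ say. Emitting $c$ requires $u=c\,v$ and leads to $(w'r,\ v\bullet\sigma)$ for any choice of $w'\in L_c(S)$. By induction, $z'$ can be emitted next exactly if its trees are valid and $w'r=w\,u''$ for some $u''$. The run then reaches $(u'',\ v\bullet\sigma)$. The final $r$ can be emitted exactly if $u''=r$, that is, $w'=w$, and it leads to $(v,\sigma)$. So the run exists if and only if $z$ is valid, $u=c\,u'$ and $\sigma'=\sigma$.

The lemma is the case $(u,\sigma)=(c_0,\bot)$ and $(u',\sigma')=(\varepsilon,\bot)$. □

The last lemma checks that the learner of Rivest and Schapire [9] tolerates a growing alphabet.

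**Lemma 4** *There is a local learner satisfying (L1)–(L3) with $C_c=kn_c^2$.*

*Proof* Let $K=L_c(S)$. The learner keeps sets $U,E\subseteq B^*$, both initially $\{\varepsilon\}$. The *row* of a word $u$ is $\{e\in E\mid ue\in K\}$. At the start, and whenever $B$ or $E$ grows, it closes $U$: while some word of $UB$ has a row that no word of $U$ has, it adds that word to $U$. The hypothesis has state set $U$, initial state $\varepsilon$ and accepting states $U\cap K$. On a letter $a$ it moves from $u$ to the word of $U$ with the same row as $ua$.

The words of $U$ have distinct rows, so they reach distinct states in every DFA that agrees with $K$ on $B^*$. This gives $|U|\le n_c$ and (L2).

Given a local counterexample $a_1\cdots a_\ell$, let $u_i$ be the state reached after $i$ letters, and put $z_i=u_ia_{i+1}\cdots a_\ell$. Exactly one of $z_0$ and $z_\ell$ lies in $K$. With at most $\lceil\log_2\ell\rceil$ queries, bisection finds an $i$ such that exactly one of $z_{i-1}$ and $z_i$ lies in $K$. The learner adds $a_{i+1}\cdots a_\ell$ to $E$. This suffix separates $u_{i-1}a_i$ from $u_i$, the only word of $U$ that shared its row, so closing enlarges $U$.

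This can happen at most $n_c-1$ times, which gives (L1) and $|E|\le n_c$. Outside the bisections, the learner queries each word of the final set $(U\cup UB)E$ at most once, regardless of when the letters became active. There are at most $(k+1)n_c^2$ such words, and (L3) follows. □
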